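# The Approximation Error of Sparse Dictionary Learning: Reverse Water-Filling Beyond $k$ Principal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the best dictionary of $d$ atoms approximates data by $k$-sparse combinations, assuming $d\ge 2k$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the second moment matrix, with $\lambda_{k+1}>0$. Put $R=\log\binom dk$, and let $W_k$ be the Gaussian distortion-rate function of the tail $\lambda_{k+1},\lambda_{k+2},\dots$. From the second moments alone we construct a dictionary with mean squared error at most

$$C\,W_k\big(R-C\log(1+\ell)\big),\qquad \ell=R+\log(\lambda_k/\lambda_{k+1}),$$

where $C$ is an absolute constant. For Gaussian data one may take $\ell=R$, and no family of $\binom dk$ subspaces of dimension $k$ has error below $W_k(R)/56$. The bounds agree up to an absolute factor once a constant times $\log(1+\ell)$ tail eigenvalues exceed twice the water level. Over all distributions on the unit ball of $\mathbb R^m$, the worst approximation error is of order $\frac{m-k}{m}\binom dk^{-2/(m-k)}$ whenever $m-k\ge\log(1+R)$. These results extend to Moreau envelope losses that are concave in the squared residual. Finally, for $k\ge2$ and some Gaussian data, dictionaries with a lower restricted isometry bound attain only a rate that does not grow with $d$.

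## 1. Introduction

A dictionary is an $m\times d$ matrix $D$ whose columns, called atoms, have unit norm. Write $\mathfrak D$ for the set of all dictionaries and $\Sigma_k$ for the vectors in $\mathbb R^d$ with at most $k$ nonzero entries. The residual of a point $x\in\mathbb R^m$ is

$$\delta_D(x):=\min_{a\in\Sigma_k}\|x-Da\|_2 .$$

It is charged either its square or a robust loss $e_h(\delta_D(x))$, where $e_h(t)=\inf_u \frac12(t-u)^2+h(u)$ is the Moreau envelope of a penalty $h$. For data with distribution $\mu$, the risk of a learned dictionary splits into an estimation error and the approximation error

$$\epsilon(\mu):=\inf_{D\in\mathfrak D}\int\delta_D^2\,d\mu,\qquad\text{or}\qquad \epsilon_h(\mu):=\inf_{D\in\mathfrak D}\int e_h(\delta_D)\,d\mu . \tag{1}$$

More samples reduce the estimation error. They leave (1) unchanged.

Georgogiannis (2018) studies the estimation error over the whole of $\mathfrak D$, without the incoherence conditions of earlier work. He also gives an $\mathcal O(d^{-2/m})$ bound on the approximation error for compact coefficient sets that contain the basis vectors. That bound comes from vector quantization, so it uses one atom per point and sees neither the sparsity nor the spectrum of the data. Two questions remain. How small is (1)? And is anything gained by admitting coherent dictionaries?

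A $k$-sparse code has two resources: $k$ real coefficients, and a support that carries $\log\binom dk$ nats. Principal component analysis uses only the first. Quantization by sums of $k$ codewords uses only the second. It is not evident that the same atoms can supply both in full, because the $\binom dk$ subspaces of a dictionary overlap heavily and share only $md$ parameters.

We show that they can, up to an absolute factor in the error and an additive logarithm in the rate. The coefficients remove the first $k$ principal components. At the same time, the support quantizes the remaining components at Shannon's reverse water-filling rate.

Section 3 proves this for every distribution, and Section 4 shows that Gaussian data allow no better. Section 5 treats distributions on a ball and robust losses. Section 6 shows that incoherent dictionaries can fall arbitrarily far short. Proofs are in Appendix A.

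### 1.1. Related Work and Contribution

Lower bounds for arbitrary dictionaries and isotropic data were obtained by Fletcher et al. (2006), Akçakaya & Tarokh (2008) and Mulayoff & Michaeli (2019), through rate-distortion and covering arguments; see also Maurer et al. (2015). Approximation by a finite family of subspaces is the subject of the nonlinear widths of Temlyakov (1998). Our lower bound is of the same kind. It combines eigenvalue interlacing with the link between small ball probabilities and quantization (Dereich et al., 2003).

The closest constructions choose one atom from each of $k$ groups. The block-diagonal dictionaries of Mulayoff & Michaeli (2019) do so, and for isotropic data with $k\le m/3$ such product constructions already give the right order of the error. Sparse regression codes (Venkataramanan et al., 2014) also do so, and reach Shannon's bound for white Gaussian data as $k/m\to0$. These designs use at most $(d/k)^k$ supports, which can cost an unbounded factor (Remark 2). Random dictionaries were analyzed with the non-rigorous replica method by Nakanishi-Ohno et al. (2016).

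Our main contribution is the upper bound. It is non-asymptotic, holds for every spectrum and every distribution, and gives $k$ free components together with nearly all of the entropy $\log\binom dk$. We know of no earlier construction that does so.

Several ingredients are borrowed. Nearly parallel atoms that span a new direction appear in Vainsencher et al. (2011), where they show that $D\mapsto\delta_D$ is not Lipschitz. We use Kashin's representation (Kashin, 1977; Lyubarskii & Vershynin, 2010) and Spencer's theorem (1985). Our second moment estimate follows the energy method for random projections (Kaufman, 1968). The passage from partial to complete coverings follows Rogers (1957; 1959).

## 2. Preliminaries and some Technical Remarks

Throughout, $1\le k<m$, $d\ge2k$ and $R:=\log\binom dk$. We write $\log$ for the natural and $\lg$ for the binary logarithm, and $\mathbb B$ for the Euclidean unit ball. The letter $C$ and the $\mathcal O(\cdot)$ notation hide absolute constants.

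Let $\Gamma$ be a positive semidefinite matrix with eigenvalues $\lambda_1\ge\cdots\ge\lambda_m$. We work in its eigenbasis. We assume $\lambda_{k+1}>0$, since otherwise $k$ atoms reproduce the data exactly. Except for Corollary 1, everything remains valid for $m=\infty$ and summable eigenvalues.

**Definition 1** (water-filling beyond $k$ components). For $t>0$, the *water level* $\omega=\omega(t)$ and the distortion $W_k(t)$ are given by

$$\frac12\sum_{j>k}\log^+\frac{\lambda_j}{\omega}=t,\qquad W_k(t):=\sum_{j>k}\min\{\lambda_j,\omega\}. \tag{2}$$

For $t\le0$, put $W_k(t):=\sum_{j>k}\lambda_j$.

Thus $W_k$ is the distortion-rate function of independent Gaussians with variances $\lambda_{k+1},\lambda_{k+2},\dots$ (Cover & Thomas, 2006, Chapter 10). Its value $W_k(0)$ is the error of principal component analysis.

**Example 1.** Take $k=2$ and two finite sets $Y,Y'$ orthogonal to $e_1$. Use atoms proportional to $e_1+\varepsilon y$ for $y\in Y$, and to $-e_1+\varepsilon y'$ for $y'\in Y'$. As $\varepsilon\to0$, a pair of atoms spans $e_1$ and $y+y'$. Both atoms help to select a codeword from $Y+Y'$, and the direction $e_1$ comes for free.

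The next definition describes the codebooks that can be obtained in this way. For a matrix $U$, the submatrix with columns in $S$ is denoted by $U_S$.

**Definition 2** (realizable set). A finite set $\mathcal C\subset\mathbb R^n$ is *$(s,p)$-realizable* if there are $U\in\mathbb R^{s\times p}$, $V\in\mathbb R^{n\times p}$ and $u\in\mathbb R^s\setminus\{0\}$ with the following property. Every point of $\mathcal C$ equals $V_SU_S^{-1}u$ for some $s$-element set $S$ with $U_S$ invertible. By convention, $\{0\}$ is $(0,0)$-realizable.

In other words, $\mathcal C$ is a linear image of basic solutions of the system $Ua=u$. Linear images of realizable sets are realizable with the same parameters, and $p$ can always be increased.

**Lemma 1.** *Let $\mathcal C$ be $(s,p)$-realizable.*

1. *If $\mathcal C'$ is $(s',p')$-realizable, then $\mathcal C+\mathcal C'$ is $(s+s',p+p')$-realizable.*
2. *For any vectors $z_1,\dots,z_L$ and scalars $\alpha_1,\dots,\alpha_L$, the set $\bigcup_i(z_i+\alpha_i\mathcal C)$ is $(s+1,p+L)$-realizable.*

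**Lemma 2.** *Let $\mathcal C\subset\mathbb R^r$ be $(k,d)$-realizable, with $k+r\le m$, and let $\eta>0$. There is $D\in\mathfrak D$ such that*

$$\delta_D\big((v,\ \tau,\ \tau c,\ 0)\big)\le\eta\|v\|_2\qquad\text{for all } v\in\mathbb R^{k-1},\ \tau\in\mathbb R,\ c\in\mathcal C .$$

## 3. The case of an arbitrary distribution with given second moments

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $d\ge2k$, $\lambda_{k+1}>0$ and $\ell:=R+\log(\lambda_k/\lambda_{k+1})$. There is a dictionary $D\in\mathfrak D$, depending only on $\Gamma$, $k$ and $d$, such that*

$$\int\delta_D^2\,d\mu\ \le\ C\,W_k\big(R-C\log(1+\ell)\big) \tag{3}$$

*for every probability measure $\mu$ with $\int xx^\top d\mu\preceq\Gamma$.*

Applied to an empirical measure, this bounds the error of the best sparse factorization of any data matrix in terms of its singular values.

The core of the proof is a covering statement. For nonnegative integers $\beta=(\beta_1,\dots,\beta_r)$, let

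$$Q(\beta):=\prod_{j=1}^r[-2^{-\beta_j},2^{-\beta_j}].$$

By a volume comparison, covering $\sqrt r\,\mathbb B$ with translates of $Q(\beta)$ takes at least $2^{\sum_j\beta_j}$ of them. Realizable sets come close to this number.

**Proposition 1.** *There is an absolute constant $C_3$ with the following property. Let $d\ge 2k$, and let $r\ge1$, $J\ge0$ and $\beta_1,\dots,\beta_r\ge0$ be integers with*

$$\sum_j\beta_j+C_3\big(r+J+\log(1+R)\big)\le\lg\binom dk .$$

*Then there is a finite set $\mathcal C\subset\mathbb R^r$ such that $\sqrt r\,\mathbb B\subset\mathcal C+Q(\beta)$ and $\bigcup_{0\le i<2^J}2^i\mathcal C$ is $(k,d)$-realizable.*

The proof of Theorem 1 runs as follows.

1. One coefficient and $d/k$ atoms can store $\lfloor\lg(d/k)\rfloor$ binary digits. This wastes $\mathcal O(1)$ bits per coefficient, which is affordable only when $k=\mathcal O(r)$.
2. For larger $k$ we use the basic solutions of a Gaussian linear system, so that a constant fraction of all supports becomes useful. A second moment estimate shows that a random projection of these solutions covers a substantial part of a cube.
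3. Random translations complete the covering. They are affordable in logarithmic dimension, so the coordinates are divided into groups of that size. This proves Proposition 1.
4. Lemma 2 turns the covering into a dictionary. The dilations $2^i$ allow the one remaining free scalar to match the $k$-th coordinate of the data.

**Remark 1.** The logarithmic loss in (3) is usually harmless. Suppose that $q$ of the eigenvalues $\lambda_{k+1},\lambda_{k+2},\dots$ exceed $2\omega(R)$. Doubling the water level lowers the rate in (2) by at least $\frac q2\log2$ and at most doubles the distortion. Hence the right side of (3) is at most $2C\,W_k(R)$ as soon as $q\ge3C\log(1+\ell)$.

## 4. The case of Gaussian data

The lower bound makes no use of the structure of a dictionary.

**Proposition 2.** *Let $X\sim N(0,\Gamma)$ and $t>0$. Fix at most $e^t$ subspaces of dimension at most $k$. With probability at least $1-1/e$, the squared distance from $X$ to each of them is at least $W_k(t)/28$.*

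For Gaussian data the gap $\lambda_k/\lambda_{k+1}$ also disappears from the upper bound.

**Theorem 2.** *Let $d\ge2k$, $\lambda_{k+1}>0$ and $\mu=N(0,\Gamma)$. Then*

$$\tfrac1{56}\,W_k(R)\ \le\ \epsilon(\mu)\ \le\ C\,W_k\big(R-C\log(1+R)\big). \tag{4}$$

Under the condition of Remark 1, two things follow up to an absolute factor. The Gaussian is the hardest distribution with given second moments. And for Gaussian data, $d$ atoms do as well as $\binom dk$ unrelated subspaces of dimension $k$.

**Example 2.** Let $m=\infty$ and $\lambda_j=j^{-\alpha}$ with $\alpha>1$. Since $R\ge k\log2$, the water level is $\omega(R)\asymp R^{-\alpha}$. With constants depending on $\alpha$,

$$\epsilon(\mu)\asymp\big(k\log(d/k)\big)^{1-\alpha}.$$

**Example 3.** Let $m=\infty$ and $\lambda_j=e^{-j}$. Writing $\omega=e^{-k-z}$ in (2) gives $z=2\sqrt R+\mathcal O(1)$. With absolute constants,

$$\epsilon(\mu)\asymp\sqrt R\;e^{-k-2\sqrt R},\qquad R=\log\tbinom dk .$$

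Both resources are visible in the exponent. In both examples, Theorem 1 gives the same upper bound for every distribution with that spectrum.

**Remark 2.** An encoder that takes one atom from each of $k$ fixed groups uses at most $(d/k)^k$ subspaces. By Proposition 2, its error is at least $W_k(k\log(d/k))/56$. In Example 3 with $d=2k$, this exceeds the optimum by a factor $e^{\Omega(\sqrt k)}$. The full binomial coefficient is therefore needed.

## 5. The case of data in a ball, and Moreau envelope losses

Let $\bar{\mathcal P}$ be the set of probability measures on the ball of radius $T$ in $\mathbb R^m$. This is the class considered by Georgogiannis (2018).

**Corollary 1.** *Let $1\le k<m$ and $d\ge2k$, and put*

$$\Delta:=T^2\,\frac{m-k}{m}\binom dk^{-2/(m-k)}.$$

*Then*

$$\tfrac1{22}\,\Delta\ \le\ \sup_{\mu\in\bar{\mathcal P}}\epsilon(\mu)\ \le\ C(1+R)^{C/(m-k)}\,\Delta .$$

*In particular, the supremum is within an absolute factor of $\Delta$ whenever $m-k\ge\log(1+R)$.*

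Now let $h\ge0$ be even, lower semicontinuous and non-decreasing on $[0,\infty)$, with $h(0)=0$. Then $e_h$ is non-decreasing on $[0,\infty)$ and $e_h(t)\le t^2/2$. So all our upper bounds hold for $\epsilon_h$ as they stand. Under a concavity assumption there is a two-sided version.

**Corollary 2.** *Suppose that $t\mapsto e_h(\sqrt t)$ is concave. Then Theorems 1 and 2 and Corollary 1 hold for the loss $e_h(\delta_D)$, with $W_k$ replaced by $e_h(\sqrt{W_k})$ and $\Delta$ by $e_h(\sqrt\Delta)$.*

The assumption covers the Huber loss, generated by $h(u)=\lambda|u|$. It also covers the capped loss $\frac12\min\{t^2,\lambda^2\}$, generated by the $l_0$ penalty.

## 6. On the approximation error when coherence is restricted

The $k$-sparse generalization bounds of Vainsencher et al. (2011) and Gribonval et al. (2015) are proved under conditions which imply, for some $\gamma\in(0,1]$, that

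$$\|Da\|_2\ge\gamma\|a\|_2\qquad\text{for all }a\in\Sigma_k. \tag{5}$$

Our construction makes no attempt to respect (5), and no construction can respect it in general.

**Theorem 3.** *Let $2\le k\le d/2$ and $\gamma\in(0,1]$. Fix $\lambda_{k+1},\dots,\lambda_m$ with $\lambda_{k+1}>0$. Let $\mu$ be the centered Gaussian with this tail and with $\lambda_1=\cdots=\lambda_k=L$. If $L$ is large enough in terms of the other parameters, every $D\in\mathfrak D$ satisfying (5) has*

$$\int\delta_D^2\,d\mu\ \ge\ \tfrac1{56}\,W_k(R_\gamma),\qquad R_\gamma:=\frac7\gamma\log\Big(k+\frac7\gamma\Big).$$

The rate $R_\gamma$ does not depend on $d$, while the upper bound in (4) does not depend on $L$.

For instance, let the tail consist of $k$ ones followed by zeros, so that $W_k(t)=ke^{-2t/k}$. Under (5) the error is at least a constant, depending on $\gamma$, times $k$. Without (5) it is at most $C(1+R)^{C/k}\,k\,(k/d)^2$. Removing incoherence conditions, as Georgogiannis (2018) set out to do, can thus lower the best achievable risk by an unbounded factor.

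## 7. Conclusions

For $d\ge2k$, the approximation error of $k$-sparse dictionary learning obeys a spectral law. Discard $k$ principal components, then apply reverse water-filling to the rest at rate $\log\binom dk$. Up to an absolute factor and a logarithmic loss of rate, this bounds the error for every distribution and is the true error for Gaussian data.

We have not determined the sharp constant, the range $d<2k$, or whether the logarithmic loss is needed for Gaussian data. The construction is existential and uses very large coefficients, and we claim no efficient encoder for it. Interpolating between Theorems 2 and 3 under a bound on the coefficients would be of practical interest.

## Appendix A. Proofs

### A.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For part 1, use the block-diagonal matrix with blocks $U$ and $U'$, the stacked vector $(u,u')$, and the matrix $(V\ V')$.

For part 2, let $\alpha=(\alpha_1,\dots,\alpha_L)^\top$ and use

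$$\tilde U=\begin{pmatrix}\mathbf 1^\top&0\\-u\alpha^\top&U\end{pmatrix},\qquad \tilde u=\begin{pmatrix}1\\0\end{pmatrix},\qquad \tilde V=(z_1\ \cdots\ z_L\ \ V).$$

Consider the basic solution supported on the new column $i$ and the old columns $S$. Its coefficients are $1$ and $\alpha_iU_S^{-1}u$, so its image is $z_i+\alpha_iV_SU_S^{-1}u$. When $s=0$, only the first row of $\tilde U$ is present. ∎

*Proof of Lemma 2.* Multiplying $U$ and $u$ on the left by an invertible matrix, we may assume that $u$ is the last basis vector of $\mathbb R^k$. Form $D_0$ by stacking the first $k-1$ rows of $U$, then $\varepsilon$ times its last row, then $\varepsilon V$, and then zero rows. If $c=V_SU_S^{-1}u$, the vector supported on $S$ with entries $U_S^{-1}(v,\tau/\varepsilon)$ is mapped by $D_0$ to

$$\big(v,\ \tau,\ \tau c+\varepsilon V_SU_S^{-1}(v,0),\ 0\big).$$

There are finitely many $S$, so the error is at most $\eta\|v\|$ for small $\varepsilon$. Normalize the nonzero columns of $D_0$ and replace the zero columns by unit vectors. Neither change increases any residual. ∎

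**Cost.** Put

$$\rho:=d/k\ge2,\qquad w:=\rho\lg\rho-(\rho-1)\lg(\rho-1),\qquad b:=\lfloor\lg\rho\rfloor\ge1 .$$

Since $\lg\rho\le w\le\lg(e\rho)$, we have $w\le b+3\le4b$. As a function of $\rho\ge2$, $w$ has derivative in $[0,1]$. The usual entropy estimates for binomial coefficients therefore give

$$\frac{2^{sw}}{6\sqrt s}\le\binom{\lfloor s\rho\rfloor}{s}\le2^{sw}. \tag{6}$$

Say that a set has *cost $s$* if it is $(s,\lfloor s\rho\rfloor)$-realizable. Cost $k$ means $(k,d)$-realizable. Lemma 1 gives three rules.

- Costs add under Minkowski sums, and a cost can always be increased.
- Taking the union of at most $\rho$ translates adds $1$ to the cost.
- A *binary step* replaces $\mathcal C$ by $(z_1+\alpha_1\mathcal C)\cup(z_2+\alpha_2\mathcal C)$. Any $P$ successive binary steps add $\lceil P/b\rceil$ to the cost, because $b$ of them amount to a single choice among $2^b\le\rho$ maps.

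### A.2. Covering a ball by cubes

**Lemma 3.** *There are $P=\mathcal O(r)$ vectors $z_i\in\mathbb R^r$ such that*

$$\sqrt r\,\mathbb B\subset\{\pm z_1\}+\dots+\{\pm z_P\}+[-1,1]^r .$$

*Proof.* Let $A$ be an $r\times P_0$ matrix of independent random signs, where $P_0=C_0r$. Fix a unit vector $y$. By the Paley–Zygmund inequality, each entry of $A^\top y$ has modulus at least $1/2$ with probability at least $3/16$. By Hoeffding's inequality, $\|A^\top y\|_1\ge P_0/16$ except with probability $e^{-P_0/128}$.

With probability at least $1/2$ we also have $\|A\|\le C\sqrt{P_0}$, and then $y\mapsto\|A^\top y\|_1$ is $CP_0$-Lipschitz. Take a union bound over a net of the sphere of size $C^r$. For a large absolute $C_0$ this yields a matrix with

$$\|A^\top y\|_1\ge P_0\|y\|/32\ge r\|y\|\qquad\text{for all }y .$$

By duality, $A[-1,1]^{P_0}\supset r\mathbb B$.

We now use Spencer's theorem in its linear discrepancy form (Spencer, 1985; Lovász et al., 1986). For a sign matrix with $P_0$ columns and at most $P_0$ rows, it states that every $z\in[-1,1]^{P_0}$ has a sign vector $z'$ with $\|A(z-z')\|_\infty\le C\sqrt{P_0}$. So every point of $\sqrt r\,\mathbb B$ is within $l_\infty$ distance $\mathcal O(1)$ of $r^{-1/2}A\{\pm1\}^{P_0}$. To finish, apply the identity

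$$[-2t,2t]=\{\pm t\}+[-t,t] \tag{7}$$

a bounded number of times in each coordinate. ∎

### A.3. Random basic solutions

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let $n\ge1$, $s\ge C_1n$, $p\ge2s$, $N=\binom ps$ and $0<M\le\sqrt N$. Let $Q=\prod_{i\le n}[-\sigma_i,\sigma_i]$, where $0<\sigma_i\le1$ and $\prod_i\sigma_i=M/N$. Then there is an $(s,p)$-realizable set $\mathcal C$ such that $\mathcal C+Q$ contains at least a fraction $1/(1+\zeta)$ of the volume of $[-3,3]^n$, where*

$$\zeta=C_1^n\big(s^{-1/2}+M^{-1}\big).$$

*Proof.* Let $U\in\mathbb R^{s\times p}$ and $V\in\mathbb R^{n\times p}$ be independent standard Gaussian matrices, and let $u$ be the first basis vector. Let $a^S\in\mathbb R^p$ be the solution of $Ua=u$ supported on $S$.

By rotation invariance, the direction of $a^S$ is uniform on the sphere of $\mathbb R^S$. Moreover, $1/\|a^S\|$ is the distance from the first row of $U_S$ to the span of the other rows, so it is the modulus of a standard normal variable. Call $S$ *good* if $1\le\|a^S\|\le2$. This has probability greater than $0.29$.

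We take $\mathcal C=\{Va^S:S\text{ good}\}$. Let $\phi$ be the uniform probability density on $Q$, and put

$$Z(\theta):=\frac1N\sum_{S\text{ good}}\phi(\theta-Va^S).$$

Then $\theta\in\mathcal C+Q$ whenever $Z(\theta)>0$.

*Step 1: the variance.* Put $\sigma=(M/N)^{1/n}$ and $F(t)=\mathbb E\,(\phi*\phi)(\sqrt t\,g)$, where $g\sim N(0,I_n)$. Bounding $\phi*\phi$, the density of $\sqrt t\,g$, or the $t$-derivative of that density by its supremum, we get

$$0\le F(t)\le\min\{\sigma^{-n},t^{-n/2}\},\qquad |F'(t)|\le\tfrac n2\,t^{-n/2-1}.$$

Write $a=a^S$ and $a'=a^{S'}$. Since $\int\phi(\theta-z)\phi(\theta-z')\,d\theta=(\phi*\phi)(z-z')$,

$$\int\operatorname{Var}_VZ(\theta)\,d\theta=\frac1{N^2}\sum_{S,S'}\Xi(S,S').$$

Here $\Xi=F(\|a-a'\|^2)-F(\|a\|^2+\|a'\|^2)$ if both sets are good, and $\Xi=0$ otherwise.

Fix a pair with $j=|S\setminus S'|\ge1$. Let $B$ be the fraction of $\|a\|^2$ carried by the coordinates in $S\setminus S'$. If $S$ is good, both arguments of $F$ are at least $B$. Hence

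$$\Xi\le\min\{\sigma^{-n},B^{-n/2}\},\qquad \Xi\le n\,|\langle a,a'\rangle|\,B^{-n/2-1}\,1_{\{S,S'\text{ good}\}}. \tag{8}$$

*Step 2: two moment bounds.* In distribution, $\chi_j^2=B\chi_s^2$ with independent factors. By Jensen's inequality,

$$\mathbb EB^{-q}\le s^q\,\mathbb E(\chi^2_j)^{-q}\le(Cs/j)^q\qquad\text{for }0\le q\le j/4. \tag{9}$$

The last step uses the explicit moments of $\chi_j^2$, and the fact that the digamma function is at least $\log(j/4)-4$ on $[j/4,j/2]$.

We also claim that

$$\mathbb E\big[\langle a,a'\rangle^2\,1_{\{S,S'\text{ good}\}}\big]\le C/s\qquad\text{for }j\ge s/4. \tag{10}$$

Let $I=S\cap S'$, which we may assume nonempty, and let $U_I^+$ be the pseudoinverse of $U_I$. Given $U_I$, the vectors $a$ and $a'$ are independent, and $\langle a,a'\rangle=\langle a_I,a'_I\rangle$.

The vector $a_{S\setminus I}$ is determined by the components of the columns of $U_{S\setminus I}$ orthogonal to the range of $U_I$. The components inside that range are independent of those, and

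$$a_I=U_I^+\big(u-U_{S\setminus I}\,a_{S\setminus I}\big).$$

So, given $U_I$ and $a_{S\setminus I}$, the vector $a_I$ is Gaussian with mean $U_I^+u$ and covariance $\|a_{S\setminus I}\|^2U_I^+(U_I^+)^\top$. For good sets, $\|a_{S\setminus I}\|\le2$ and $\|a'_I\|\le2$. The expectation in (10), conditioned on $U_I$, is therefore at most $\min\{16,\,20\|U_I^+\|^2\}$.

The least singular value of $U_I$ is at least $\sqrt s-\sqrt{|I|}-t$, except with probability $e^{-t^2/2}$ (Davidson & Szarek, 2001). Since $|I|\le3s/4$, the choice $t=0.03\sqrt s$ proves (10).

*Step 3: summing over pairs.* The fraction of pairs with a given $j$ is $\pi_j=\binom sj\binom{p-s}j/N$. Put $\kappa=s/n\ge C_1$. We consider three ranges.

For $j\ge s/4$, use the second bound in (8), the Cauchy–Schwarz inequality, (10), and (9) with $q=n+2$. They give $\mathbb E\,\Xi\le C^ns^{-1/2}$.

For $2n\le j<s/4$, (8) and (9) give $\mathbb E\,\Xi\le(C\kappa)^{n/2}$. For a uniformly random pair, $|S\cap S'|$ is hypergeometric with mean at most $s/2$. Hence $\sum_{j<s/4}\pi_j\le e^{-s/8}$ (Hoeffding, 1963). For large $C_1$, this range contributes at most $e^{-s/16}\le s^{-1/2}$.

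For $1\le j<2n$, interpolation in (8) gives $\Xi\le\sigma^{-n}\sigma^{j/2}B^{-j/4}$. We have $\sigma^{-n}=N/M$ and $\sigma\le N^{-1/(2n)}\le(s/p)^{\kappa/2}$. Using (9) and $N\pi_j\le(e^2sp/j^2)^j$,

$$\pi_j\,\mathbb E\,\Xi\le\frac1M\Big[C\,\kappa^{9/4}\Big(\frac nj\Big)^{9/4}\Big(\frac ps\Big)^{1-\kappa/4}\Big]^j\le\frac1M\Big(\frac nj\Big)^{9j/4}\le\frac{e^n}M .$$

The middle step holds because $p/s\ge2$ and $\kappa$ is large.

The pairs with $j=0$ contribute at most $\sigma^{-n}/N=1/M$. Altogether,

$$\mathbb E_U\int\operatorname{Var}_VZ(\theta)\,d\theta\le C^n\big(s^{-1/2}+M^{-1}\big). \tag{11}$$

*Step 4: choosing $U$ and $V$.* With probability at least $1/10$, at least a fifth of all sets $S$ are good. By Markov's inequality, we can fix such a $U$ for which the integral in (11) is at most $20$ times its mean.

For good $S$, the density of $Va^S$ is at least $e^{-10n}$ on $[-4,4]^n$. Hence $\mathbb E_VZ(\theta)\ge e^{-10n}/5$ on $[-3,3]^n$. By the Cauchy–Schwarz inequality,

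$$\mathbb P_V\{Z(\theta)>0\}\ge\big(1+25e^{20n}\operatorname{Var}_VZ(\theta)\big)^{-1}.$$

Average over $\theta\in[-3,3]^n$ and use the convexity of $t\mapsto1/(1+t)$. For large $C_1$, the expected covered fraction is at least $1/(1+\zeta)$, and some $V$ attains this. ∎

### A.4. From a partial to a complete covering

**Lemma 5.** *There are absolute constants $c_2\in(0,1)$ and $C_2$ with the following property. Let $s\ge C_2n$, $H:=sw$ and $1\le n\le c_2\lg H$. Let $\beta_1,\dots,\beta_n\ge0$ be integers with $\sum_j\beta_j\le H-C_2\lg H$. Then $[-1,1]^n\subset\mathcal C+Q(\beta)$ for some set $\mathcal C$ of cost $s$.*

*Proof.* Take $c_2$ so small that $(24C_1)^n\le H^{1/4}$ and that $H\ge2^{1/c_2}$ exceeds the absolute constants needed below. We will apply Lemma 4 with parameters $(s_0,\lfloor s_0\rho\rfloor)$ for some $s_0<s$, and with a value of $M$ such that

$$2^{-H}\le M/N\le H^{\mathcal O(1)}2^{-H}. \tag{12}$$

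For large $C_2$, the box $Q$ of Lemma 4 can then be chosen inside $\frac12Q(\beta)$. Its volume is at least $2^{-H}$.

It suffices to find $\mathcal C$ such that $\mathcal C+Q$ misses a volume less than $2^{-H}$ of $[-2,2]^n$. Indeed, for every $\theta\in[-1,1]^n$ the box $\theta+Q$ then meets $\mathcal C+Q$, so $\theta\in\mathcal C+2Q$.

*Case 1: $\rho\ge H^2$.* Take $s_0=s-1$, $L=\lfloor\rho\rfloor$ and $M=H^2/L\le2$. By (6), $2^H/(48\sqrt H)\le NL\le2^H$, so (12) holds. Also $1+\zeta\le5C_1^n/M$.

Let $\mathcal C_0$ be given by Lemma 4, and translate $\mathcal C_0+Q$ by a uniform point of $[-5,5]^n$. Each point of $[-2,2]^n$ is then covered with probability at least

$$(3/5)^n\frac{M}{5C_1^n}\ge\frac{M}{5H^{1/4}} .$$

After $L$ independent translations, the expected uncovered volume is at most $4^n\exp(-H^{7/4}/5)<2^{-H}$. Fix translations that achieve this. They add $1$ to the cost.

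*Case 2: $\rho<H^2$.* Now $w=\mathcal O(\lg H)$. Take $P=\lceil\lg H\rceil+1$, $s_0=s-\lceil P/b\rceil$ and $M=H$. Then $s_0w=H-\mathcal O(\lg H)$. It follows that $s_0\ge H^{2/3}\ge C_1n$, and (6) gives (12) and $M\le\sqrt N$. The set $\mathcal C_0$ of Lemma 4 leaves uncovered in $[-3,3]^n$ a volume

$$v_0\le6^n\zeta\le2(6C_1)^nH^{-1/3}\le2^{-n-1}.$$

Let $I_i=[-2-2^{-i},\,2+2^{-i}]^n$, and let $v_i$ be the volume of $I_i\setminus(\mathcal C_i+Q)$. Put $\mathcal C_{i+1}=\mathcal C_i\cup(z+\mathcal C_i)$, with $z$ uniform in $[-2^{-i-1},2^{-i-1}]^n$. A point $\theta\in I_{i+1}$ stays uncovered only if both $\theta$ and $\theta-z$ are uncovered points of $I_i$. So some $z$ gives $v_{i+1}\le2^{in}v_i^2$, that is,

$$2^{(i+2)n}v_{i+1}\le\big(2^{(i+1)n}v_i\big)^2 .$$

Since $2^nv_0\le1/2$, we obtain $v_P\le2^{-2^P}<2^{-H}$. The $P$ binary steps bring the cost to $s$. ∎

### A.5. Proof of Proposition 1

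Put $\Lambda=r+J+\log(1+R)$, and order the coordinates so that $\beta_1\ge\beta_2\ge\cdots$. Let $\beta_*$ be a large absolute constant.

*Grouping.* As long as the largest remaining value $\beta_i$ is at least $\beta_*$, form a group from the next $\lfloor(c_2/2)\lg\beta_i\rfloor\ge1$ coordinates. If fewer remain, take them all.

Consider a group of size $n$ whose $\beta_j$ sum to $t$. Then $\beta_i\le t\le\beta_i^2$. So $\lg t=\mathcal O(n)$, except possibly for the last group, where $\lg t=\mathcal O(\log(1+R))$. Therefore

$$\sum_{\text{groups}}\lg t=\mathcal O(\Lambda). \tag{13}$$

Put $s=\lfloor t/w\rfloor$, and call the group *large* if $s\ge C_2n$. For a large group, $H=sw$ lies in $[t/2,t]$ and $n\le c_2\lg H$. Choose integers $0\le\beta_j'\le\beta_j$ on the group with sum $\lfloor H-C_2\lg H\rfloor$, and apply Lemma 5. On all other coordinates put $\beta'_j=0$.

Let $\mathcal C'$ be the Minkowski sum of the resulting sets, each placed in its own coordinates. Then $[-1,1]^r\subset\mathcal C'+Q(\beta')$. By (13), its cost $s_*$ satisfies

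$$s_*w\le\sum_j\beta'_j+\mathcal O(\Lambda). \tag{14}$$

*The remaining digits.* The sum of $\beta_j-\beta_j'$ is at most $w+C_2\lg t+1$ over a large group, and at most $(C_2n+1)w$ over any other group. An ungrouped coordinate contributes less than $\beta_*$. Hence $\sum_j(\beta_j-\beta'_j)=\mathcal O(\Lambda w)$.

Now apply three kinds of binary steps to $\mathcal C'$, in this order.

1. Using (7), make $\sum_j(\beta_j-\beta'_j)$ steps that refine $Q(\beta')$ to $Q(\beta)$.
2. Make the $\mathcal O(r)$ steps of Lemma 3. Call the result $\mathcal C$. It satisfies $\sqrt r\,\mathbb B\subset\mathcal C+Q(\beta)$.
3. For $0\le i<J$, take the union of the current set with its dilate by $2^{2^i}$. The result is $\bigcup_{0\le i<2^J}2^i\mathcal C$.

The total number of steps is $P=\sum_j(\beta_j-\beta'_j)+\mathcal O(\Lambda)$. Since $w\le4b$, we have $P\le C'\Lambda b$ for an absolute constant $C'$.

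*The cost.* Let $s'=k-s_*$. We must show that $s'b\ge P$. By (6), $kw\ge\lg\binom dk$. Together with (14) and the hypothesis, this gives

$$s'w\ge P+\big(C_3-\mathcal O(1)\big)\Lambda\ge P+3C'\Lambda$$

for large $C_3$. If $s'\ge C'\Lambda$, then $s'b\ge C'\Lambda b\ge P$. Otherwise $s'b\ge s'w-3s'\ge P$. ∎

### A.6. Proof of Theorem 1

Let $R'=R-C\log(1+\ell)$, with $C$ large, and put $W=W_k(R')$. If $R'\le0$, use the first $k$ eigenvectors as atoms.

Otherwise let $\omega=\omega(R')$ and $K=4^{C_3+1}$. Let $r$ be the number of indices $j>k$ with $\lambda_j\ge K\omega$. By (2),

$$r\omega\le W,\qquad \sum_{j>k+r}\lambda_j\le KW,\qquad \lambda_{k+1}\le e^{2R}\omega,\qquad\lambda_k\le e^{2\ell}\omega. \tag{15}$$

If $r=0$, the first $k$ eigenvectors again suffice. Assume $r\ge1$.

*The dictionary.* For $1\le j\le r$ put $\beta_j=\big\lceil\frac12\lg\big(\lambda_{k+j}/(K\omega)\big)\big\rceil$. Then

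$$\lambda_{k+j}4^{-\beta_j}\le K\omega,\qquad \sum_j\beta_j\le\frac{R'}{\log2}-C_3r .$$

Let $J$ be the least integer for which $q:=2^J-1$ satisfies $4^{q-1}\ge\lambda_k/\omega$. By (15), $J=\mathcal O(\log(1+\ell))$. So for large $C$, Proposition 1 applies and gives a set $\mathcal C$.

Multiply the $j$-th coordinate of $\bigcup_{0\le i\le q}2^i\mathcal C$ by $\sqrt{\lambda_{k+j}/\lambda_k}$. Apply Lemma 2 to the resulting set, with $\eta$ so small that $\eta^2\sum_{j<k}\lambda_j\le W$. This defines $D$.

*The error.* For a point $x$, write

$$v=(x_1,\dots,x_{k-1}),\qquad\tau=\frac{x_k}{\sqrt{\lambda_k}},\qquad y_j=\frac{x_{k+j}}{\sqrt{\lambda_{k+j}}}\ \ (j\le r),\qquad\nu=\frac{\|y\|}{\sqrt r}.$$

If $y=0$ and $\tau=0$, the bound (16) below is immediate from Lemma 2. Otherwise put $\tau'=\tau$ if $|\tau|\ge2^{-q}\nu$, and $\tau'=2^{-q}\nu$ if not. In both cases $\lambda_k(\tau-\tau')^2\le\omega\nu^2$.

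Let $i\ge0$ be the least integer with $2^i|\tau'|\ge\nu$. Then $i\le q$ and $2^i|\tau'|\le\max\{|\tau|,2\nu\}$. The point $y/(2^i\tau')$ lies in $\sqrt r\,\mathbb B$. So there is $c\in\mathcal C$ with

$$|y_j-2^i\tau'c_j|\le2^{-\beta_j}\max\{|\tau|,2\nu\}\qquad\text{for all }j\le r .$$

By Lemma 2, the point

$$\Big(v,\ \sqrt{\lambda_k}\,\tau',\ \big(\sqrt{\lambda_{k+j}}\;2^i\tau'c_j\big)_{j\le r},\ 0\Big)$$

has residual at most $\eta\|v\|$. Therefore

$$\tfrac12\,\delta_D(x)^2\le\eta^2\|v\|^2+\omega\nu^2+Kr\omega\,(\tau^2+4\nu^2)+\sum_{j>k+r}x_j^2 . \tag{16}$$

If $\int xx^\top d\mu\preceq\Gamma$, then $\tau^2$ and $\nu^2$ have mean at most $1$. Integrating (16) and using (15) gives $\int\delta_D^2\,d\mu=\mathcal O(W)$. ∎

### A.7. Proofs of Proposition 2 and Theorem 2

*Proof of Proposition 2.* Let $E$ be a subspace of dimension at most $k$. By Cauchy interlacing, the $j$-th eigenvalue of the compression of $\Gamma$ to $E^\perp$ is at least $\lambda_{k+j}$. Write $\omega=\omega(t)$ and $W=W_k(t)$, and note that $W\ge\omega$. Then

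$$\mathbb E\exp\Big(-\frac{e^4}{2\omega}\operatorname{dist}(X,E)^2\Big)\le\prod_{j>k}\Big(1+\frac{e^4\lambda_j}{\omega}\Big)^{-1/2}\le e^{-t-2W/\omega}.$$

The last step uses $\log(1+e^4z)\ge\log^+z+4\min\{z,1\}$. By Markov's inequality,

$$\mathbb P\{\operatorname{dist}(X,E)^2\le2e^{-4}W\}\le e^{-t-W/\omega}\le e^{-t-1}.$$

Take a union bound over the subspaces, and note that $2e^{-4}>1/28$. ∎

*Proof of Theorem 2.* The lower bound follows from Proposition 2 with $t=R$.

For the upper bound, repeat Section A.6 with $R'=R-C\log(1+R)$. This time let $J$ be the least integer for which $q=2^J-1$ satisfies $2^q\ge e^{2R}$, so that $J=\mathcal O(\log(1+R))$. On the event $|\tau|\ge2^{-q}\nu$ we have $\tau'=\tau$, and (16) holds as before.

On the complementary event, take $\tau'=\tau$, $i=0$ and any $c\in\mathcal C\cap Q(\beta)$. Such a $c$ exists because the origin is covered. The squared error in the coordinates $k+1,\dots,k+r$ is then at most

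$$2\lambda_{k+1}r\nu^2+2Kr\omega\tau^2 .$$

Since $\tau$ is standard normal and independent of $\nu$,

$$\mathbb E\big[\nu^21_{\{|\tau|<2^{-q}\nu\}}\big]\le2^{-q}\,\mathbb E\nu^3\le3e^{-2R}.$$

As $\lambda_{k+1}\le e^{2R}\omega$, this event adds $\mathcal O(r\omega)=\mathcal O(W)$ to the mean squared error. ∎

### A.8. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Put $r=m-k$, and let $D$ be given by Theorem 1 for $\Gamma=(T^2/m)I$. Here $\ell=R$, and $W_k(t)\le T^2\frac rme^{-2t/r}$ for every real $t$.

Let $X\sim\mu\in\bar{\mathcal P}$, and let $O$ be an independent Haar orthogonal matrix. The second moment matrix of $OX$ is at most $\Gamma$, and $\delta_D(OX)=\delta_{O^\top D}(X)$. So some rotation of $D$ attains the upper bound.

For the lower bound, let $X$ be uniform on the sphere of radius $T$. For a subspace $E$ of dimension $k$ and $0<t<r/m$,

$$\mathbb P\{\operatorname{dist}(X,E)^2\le T^2t\}\le(etm/r)^{r/2}$$

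(Dasgupta & Gupta, 2003, Lemma 2.2). Take $T^2t=\Delta/11$. A union bound over the $\binom dk$ supports gives $\mathbb P\{\delta_D(X)^2\le\Delta/11\}\le(e/11)^{r/2}<1/2$ for every $D$. ∎

*Proof of Corollary 2.* The function $\psi(t)=e_h(\sqrt t)$ is concave and non-decreasing, with $\psi(0)=0$. Hence $\psi(Ct)\le C\psi(t)$ for $C\ge1$. The upper bounds follow by Jensen's inequality. The lower bounds follow because $\delta_D^2$ is at least $W_k(R)/28$, respectively $\Delta/11$, with probability at least $1/2$. ∎

### A.9. Proof of Theorem 3

Let $E_0$ be the span of the first $k$ eigenvectors, and put $\eta=\gamma/(2\sqrt k)$. Call an atom *near* if its distance from $E_0$ is at most $\eta$.

We first count the near atoms, assuming there are at least $k$. Project them onto $E_0$. By (5), any $k$ of the projections form a matrix with least singular value at least $\gamma/2$. Fix $k-2$ of them, and project the others onto the plane in $E_0$ orthogonal to these. Each resulting vector has norm at most $1$, and is at distance at least $\gamma/2$ from the line through any other. The angles between these lines are thus at least $\gamma/2$.

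So there are at most $k-2+2\pi/\gamma$ near atoms. Since $\binom nk\le n^{n-k}$, at most $e^{R_\gamma}$ supports of size $k$ consist only of near atoms. By Proposition 2, with probability at least $1-1/e$ the squared distance from $X\sim\mu$ to each of their spans is at least $W:=W_k(R_\gamma)/28$.

Any other support of size $k$ spans a $k$-dimensional subspace $E$ containing a unit vector farther than $\eta$ from $E_0$. As the dimensions are equal, $E_0$ also contains a unit vector farther than $\eta$ from $E$. Hence there is a unit vector $z\perp E$ whose projection onto $E_0$ has norm greater than $\eta$. The Gaussian variable $\langle X,z\rangle$ has variance at least $L\eta^2$, so

$$\mathbb P\{\operatorname{dist}(X,E)^2<W\}\le\frac{\sqrt W}{\eta\sqrt L}.$$

The number $W$ does not depend on $L$. For large $L$, these probabilities therefore sum to at most $1/10$ over all supports. Then $\delta_D(X)^2\ge W$ with probability greater than $1/2$. ∎
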